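# Deep Sigmoidal Nets Need Exponentially Large Trees, Whatever the Smooth Activation Functions

Claude

*Autonomous unpublished manuscript*

Tree structures have been proposed as a way to lower the capacity of deep fully connected neural networks (DFCN) while keeping their approximation ability. We ask how large a tree must be to reproduce a given DFCN if every neuron of the tree may have its own smooth activation function, chosen with knowledge of the target. For the logistic, hyperbolic tangent, arctan, Gompertz and Gaussian functions, and at least three inputs, the answer is $w^{\Theta(L)}$ for almost every DFCN of large width $w$ and even depth $L$. The lower bound follows from an inequality valid for all feedforward architectures, and it persists for sufficiently accurate approximation with bounded parameters. The proof uses Hodge theory to construct a tensor that every representation of the target must account for.

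**Keywords:** deep nets, tree structure, sigmoidal functions, lower bounds, superpositions, tensor rank

## 1. INTRODUCTION

The structure of a deep net determines how often an intermediate result can be used. In a DFCN every neuron serves the whole next layer, whereas in a tree it serves a single neuron. Chui, Lin and Zhou [1] exploited this restriction to obtain covering number estimates and fast learning rates for trees. Their analysis allows a different activation function in each layer, and their examples are the five functions

$$\frac1{1+e^{-t}},\qquad \frac{\tanh t+1}{2},\qquad \frac{\arctan t}{\pi}+\frac12,\qquad e^{-\lambda e^{-\mu t}}\ \ (\lambda,\mu>0),\qquad e^{-t^2}. \tag{1}$$

From known approximation rates for various function classes, they conclude that the tree structure costs nothing in approximation ability.

This conclusion invites a direct test: take a DFCN itself as the target. A DFCN of width $w$ and depth $L$ becomes a tree with about $w^L$ branches when each neuron is copied once for each use. Can a better choice of activation functions avoid this duplication?

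We show that the exponential growth is unavoidable for all five functions in (1). The difficulty is that the neurons of the target need not appear in the tree. For the logistic function $\sigma$, for instance,

$$\sigma(s+t)=\tfrac14(e^s+\tau)^2-\tfrac14(e^s-\tau)^2,\qquad \tau=\frac1{e^s+e^{-t}}, \tag{2}$$

and no activation function on the right is applied to a function of $s+t$. Every logistic neuron with two or more inputs can be bypassed in this way. Free activation functions also make available the addition theorems for elliptic integrals, the functional equations of polylogarithms, and any similar identity. One therefore cannot argue by locating the neurons of the target and counting their copies.

We work instead with the back-propagation formula for a derivative of the target, with its factors evaluated at independent points. This is a tensor of rank at least $w^{L/2}$. We prove that, whatever identities another representation uses, the same tensor splits into pieces of small rank indexed by chains of its neurons. Small trees have too few chains.

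## 2. DEEP NETS AND THEIR CHAINS

Let $\mathbb I^d=[-1,1]^d$, $d\ge3$, $w\ge4$, and let $L\ge2$ be even. The target is a DFCN

$$z^1=W^1x+\mathbf b^1,\qquad z^{\ell+1}=W^{\ell+1}\phi(z^\ell)+\mathbf b^{\ell+1}\quad(1\le\ell\le L),\qquad f=z^{L+1}, \tag{3}$$

where $z^1,\dots,z^L$ have $w$ components, $f$ is scalar, and $\phi$ is one of the functions (1), applied componentwise.

By a *net* we mean a finite directed acyclic graph of neurons $u$, with

$$y_u=p_u(x)+\sum_{v\to u}c_{uv}\,g_v(y_v),\qquad F=p_o(x)+\sum_v c_{ov}\,g_v(y_v). \tag{4}$$

Here $p_u,p_o$ are affine functions, $c_{uv},c_{ov}$ are real weights, and $F$ is the output. The net is *smooth* if every activation function $g_v$ belongs to $C^\infty(\mathbb R)$.

Write $u\succeq v$ if $u=v$ or there is a directed path from $v$ to $u$. The *chain number* $\Gamma_m$ is the number of sequences of neurons
$$u_1\succeq u_2\succeq\dots\succeq u_m.$$
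It is nondecreasing in $m$, and $\Gamma_1$ is the number of neurons.

The deep nets with tree structures of [1] are a special case of (4). Such a net has neurons on levels $0,\dots,L'$ and branching numbers $N_0=d$ and $N_1,\dots,N_{L'}\ge2$. The output combines $N_{L'}$ neurons of level $L'$. Each neuron of level $k\ge1$ combines its own $N_{k-1}$ neurons of level $k-1$, and each neuron of level $0$ reads one coordinate.

We call $S=N_0N_1\cdots N_{L'}$ the *size* of the tree. The number $\mathcal A_{L'}$ of free parameters in [1] lies between $3S$ and $5S$. Every chain lies on one of $S$ branches, each having $h=L'+1$ neurons. Hence

$$\Gamma_m\le S\binom{h+m-1}{m},\qquad h\le\log_2S. \tag{5}$$

Copying neurons turns (3) into a tree of size $dw^L$.

## 3. LIMITATIONS OF DEEP NETS WITH TREE STRUCTURES

Let $r$ be the least nonnegative integer with $\binom{r+d}{d}\ge w$, and put

$$q=\binom{r+2}{2}.$$

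Thus $q=3$ when $d\ge w$, and $q=O(w^{2/d})$ for fixed $d$. Our main result applies to all architectures.

**Theorem 1.** *Let $\phi$ be one of the functions (1). For almost every choice of weights and biases in (3), every smooth net whose output equals $f$ on $\mathbb I^d$ satisfies*

$$\Gamma_L\ge (w/q)^{L/2}. \tag{6}$$

*For the Gompertz function it also satisfies $\Gamma_{2L}\ge(w/q)^L$.*

*If $d=w$ and $\phi$ is not the Gaussian, these conclusions hold whenever $W^1,\dots,W^L$ are invertible and $W^1,\dots,W^{L+1}$ have no zero entry.*

Combining Theorem 1 with (5) answers our question.

**Theorem 2.** *Let $f$ be as in Theorem 1. Every smooth net with tree structure whose output equals $f$, with any number of layers, has size*

$$S\ge\max\left\{\Big(\frac{w}{4q}\Big)^{L/4},\ \Big(\frac{w}{q\,e^2\log_2^2w}\Big)^{L/2}\right\}. \tag{7}$$

*For the Gompertz function, (7) holds with $2L$ in place of $L$.*

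Both proofs are given in section 5. For fixed $d$ and large $w$, the least size lies between $w^{(1/2-1/d-o(1))L}$ and $dw^L$, where $o(1)$ refers to $w\to\infty$ and is uniform in $L$. For $d=w$ the lower bound is $w^{(1/2-o(1))L}$. For the Gompertz function it is then $w^{(1-o(1))L}$, so the factor $w$ per layer paid by copying is essentially optimal.

For an explicit example, take the logistic function with $d=w=48$, all hidden weight matrices equal to $I+\mathbf 1\mathbf 1^T$, and all output weights equal to $1$. This DFCN has $O(L)$ parameters, and every tree for it has size at least $2^{L/2}$.

Theorem 1 also limits ensembles. A sum of $n$ separate nets with at most $w'L$ neurons each has $\Gamma_L\le n\,(e(w'+1))^L$. Exponentially many members are therefore needed as soon as $2e(w'+1)\le\sqrt{w/q}$.

We now compare these results with earlier work. Fefferman [2] and Vlačić and Bölcskei [3] proved that a tanh net is determined by its output up to explicit symmetries. Their competing nets use the same activation function, and (2) shows that this restriction is essential. Recent uniqueness results with free activation functions concern shallow nets [4]. Oscillation counting, as in Telgarsky [5], separates architectures with prescribed piecewise polynomial activation functions. It does not apply here, since one smooth neuron may oscillate arbitrarily often.

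Free smooth constituents belong to the circle of Hilbert's thirteenth problem [6], and to Beloshapka's theory of analytic complexity [7]. Farhoodi et al. [8] studied the expansion of a net into a tree and characterized the functions computed on binary trees without repeated inputs. Filom et al. [9] obtained differential equations for general architectures by counting Taylor coefficients. Such a count shows that a generic function is hard, but gives no exponential bound for a family with as few parameters as (3). Arguments of Nechiporuk type, such as Kalorkoti's [10], give bounds at most quadratic in the number of variables. We know of no earlier superpolynomial lower bound for trees with free smooth activation functions that represent a DFCN built from (1).

The rank argument that ends our proof follows Nisan and Wigderson [11]; see Cohen et al. [12] for its use with arithmetic networks. In those works the tensor consists of the coefficients of a multilinear output. Here the main task is to construct a tensor that survives arbitrary changes of activation function.

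## 4. GENERALIZATION ERROR LOWER BOUNDS FOR DEEP NETS

Consider least squares regression as in [1], with outputs in $[-M,M]$, uniform marginal distribution on $\mathbb I^d$, and regression function $f_\rho=f$, where $\|f\|_\infty<M$. Let $\mathcal E$ denote the generalization error and $\pi_M$ the truncation to $[-M,M]$. Then $\mathcal E(F)-\mathcal E(f_\rho)$ is the mean of $(F-f)^2$ over $\mathbb I^d$.

**Theorem 3.** *Let $f$ be as in Theorem 1. There are $k\in\mathbb N$ and $c,\kappa>0$, depending only on the net (3) and on $M$, with the following property. Let $F$ be the output of a net that violates (6) and has $C^k$ activation functions. Suppose that its coefficients, and the derivatives of order $0,\dots,k$ of its activation functions, are bounded by $B\ge1$. Then*

$$\mathcal E(F)-\mathcal E(f_\rho)\ \ge\ \mathcal E(\pi_MF)-\mathcal E(f_\rho)\ \ge\ cB^{-\kappa}. \tag{8}$$

In particular, consider a class $\mathcal H^{tree}_{L',\alpha,\mathcal R}$ of [1] whose size violates (7) and whose activation functions have bounded derivatives up to order $k$. Every algorithm with values in this class retains the error (8), however large the sample.

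Some dependence on $B$ is necessary. Maiorov and Pinkus [13] constructed an analytic sigmoid for which nets of one fixed size are dense in $C(\mathbb I^d)$. Our constants are not effective, so Theorem 3 concerns high accuracy. It does not conflict with the rates for function classes quoted in [1].

## 5. PROOFS OF MAIN RESULTS

We need three lemmas. The first computes the rank of the tensor attached to the target. The second describes all relations among functions of different arguments. The third constructs an operation that respects these relations.

Let $\mathcal J=\mathbb C[\xi_1,\dots,\xi_d]/(\xi)^{r+1}$. Given a point $x$, write $j[a]\in\mathcal J$ for the Taylor polynomial of a function $a$ at $x$. For a tensor $Z$ and a set $I$ of its positions, $\operatorname{rank}_IZ$ is the rank of the matrix whose rows are indexed by the positions in $I$ and whose columns are indexed by the others.

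For $k\in\{1,\dots,w\}^L$ put
$$W(k)=W^{L+1}_{1k_L}W^L_{k_Lk_{L-1}}\cdots W^2_{k_2k_1}W^1_{k_11}.$$
Factor $\phi'=\alpha\beta$ as follows:

- $(\alpha,\beta)=(1,\phi')$ for the logistic and tanh functions;
- $(\alpha,\beta)=(\phi',1)$ for the arctan function;
- $(\alpha,\beta)=(-2t,\phi)$ for the Gaussian.

Writing $\alpha^\ell_i=\alpha(z^\ell_i)$ and $\beta_i^\ell=\beta(z_i^\ell)$, define

$$Z=\sum_kW(k)\;j[\beta^L_{k_L}]\otimes j[\alpha^L_{k_L}\beta^{L-1}_{k_{L-1}}]\otimes\dots\otimes j[\alpha^2_{k_2}\beta^1_{k_1}]\otimes j[\alpha^1_{k_1}]. \tag{9}$$

For the Gompertz function $\phi=e^\psi$, where $\psi(t)=-\lambda e^{-\mu t}$, define instead

$$Z=\sum_kW(k)\;j[\phi(z^L_{k_L})]\otimes j[\psi'(z^L_{k_L})]\otimes\dots\otimes j[\phi(z^1_{k_1})]\otimes j[\psi'(z^1_{k_1})]\otimes1. \tag{10}$$

**Lemma 1.** *For almost all parameters, and for the explicit parameters in Theorem 1, every $z_i^\ell$ is nonconstant, and there are a point $x$ and a set $I$ with $|I|=L/2$ such that $\operatorname{rank}_IZ\ge w^{|I|}$. For the Gompertz function this also holds with $|I|=L$.*

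**Proof:** Suppose that $W^2,\dots,W^L$ are invertible and that no weight vanishes. Regard $W(k)$ as a matrix with rows $(k_2,k_4,\dots,k_L)$ and columns $(k_1,k_3,\dots,k_{L-1})$. Applying the inverse of $(W^2_{k_2k_1}W^1_{k_11})$ in the index $k_1$ makes this matrix block diagonal. The block belonging to $k_2$ has the same form with two fewer layers, with $W^3_{k_3k_2}$ in the role of $W^1_{k_11}$. By induction the matrix is invertible, so its rank is $w^{L/2}$.

Next let $\gamma$ be one of the nonpolynomial functions $\phi,\phi',\psi'$. We claim that, at a suitable point,

$$j[\gamma(z^\ell_1)],\dots,j[\gamma(z^\ell_w)]\quad\text{are linearly independent for each }\ell. \tag{11}$$

For the explicit parameters, $z^\ell$ has an invertible Jacobian because $\phi'>0$. The gradients in (11) are then independent at a generic point.

For generic parameters we work at $x=0$. By restricting to a coordinate subspace we may assume $d\le w$. Let $\mathbf h=x$ if $\ell=1$ and $\mathbf h=\phi(z^{\ell-1})$ otherwise, and assume inductively that $\mathbf h$ is an immersion at $0$.

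The elements $j[\gamma(\mathbf v\cdot\mathbf h+t)]$ span $\mathcal J$ as $\mathbf v,t$ vary. Indeed, differentiation in $\mathbf v$ at $0$ shows that a functional annihilating them annihilates the jets of all polynomials in $\mathbf h$, and these fill $\mathcal J$. Since $\dim\mathcal J\ge w$, (11) holds in layer $\ell$ for some $(W^\ell,\mathbf b^\ell)$, and by analyticity for almost all. Likewise, for almost all choices $\phi(z^\ell)$ is an immersion at $0$ and each $z_i^\ell$ is nonconstant. This proves the claim.

For the logistic, tanh and arctan functions, delete the constant factor of (9). By (11), the result is the image of the array $W(k)$ under an injective map in each position, so the first paragraph applies. For (10), let $I$ be any set of positions containing $\psi'$. By (11) and $W(k)\ne0$, the rank is $w^{|I|}$.

For the Gaussian, the minors of $Z$ at $x=0$ are analytic in the parameters, so one good choice suffices. Choose the layers in increasing order, subject to the generic conditions above. Once layer $\ell$ is chosen, fix a linear map $\pi_\ell:\mathcal J\to\mathbb C^w$ sending $j[\beta_i^\ell]$ to the unit vector $e_i$.

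Take the entries of $W^1$, $W^{L+1}$ and all biases close to $1$. For $2\le \ell\le L$, take $W^\ell/\epsilon_\ell$ close to $I+\mathbf 1\mathbf 1^T$, where $\epsilon_\ell>0$. If $\epsilon_{\ell+1}$ and $\mathbf b^{\ell+1}-\mathbf 1$ are small enough in terms of the earlier layers, then $\pi_\ell j[\alpha^{\ell+1}_{i'}\beta^\ell_i]$ is as close to $-2e_i$ as we wish.

Apply $\pi_L,\dots,\pi_1$ to the first $L$ positions of (9), take the constant term in the last position, and divide by $(-2)^L\prod\epsilon_\ell$. The result can be made arbitrarily close to a fixed invertible matrix of the kind treated in the first paragraph. ∎

For a field $K\supset\mathbb C$, let $\Omega_K$ be its space of Kähler differentials over $\mathbb C$, and let $\delta$ be the exterior derivative. Algebraically independent elements have linearly independent differentials, and $K\otimes_E\Omega_E\to\Omega_K$ is injective for every intermediate field $E$.

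By a *differential field* we mean a countably generated extension $K$ of $\mathbb C(x_1,\dots,x_d)$ with commuting derivations $\partial_1,\dots,\partial_d$ that extend the usual ones and have common kernel $\mathbb C$. They act on forms as Lie derivatives, so that
$$\partial_i(a\,\delta b)=\partial_ia\,\delta b+a\,\delta(\partial_ib).$$
This makes $\Omega_K$ a module over the ring $K[\partial]$ of differential operators. An element killed by all $\partial_i$ is *horizontal*. Horizontal elements independent over $\mathbb C$ are independent over $K$, as one sees by differentiating a shortest relation.

Fix a finite set $\mathcal Y\subset K\setminus\mathbb C$, and call two of its elements equivalent if their gradients are proportional over $K$. For $y\in\mathcal Y$, let

$$E_y=\{a\in K:\nabla a=a'\,\nabla y\ \text{ for some }a'\in K\}.$$

This is the field of "functions of $y$". Equality of mixed derivatives gives $a'\in E_y$. Put
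$$\omega_y(a)=\delta a-a'\delta y\qquad(a\in E_y).$$
Let $M_y^0$ and $M_y$ be the spans of these forms over $E_y$ and $K$, respectively. Then $\Omega_{E_y}=M_y^0\oplus E_y\delta y$, and $M^0_y$ consists of the forms in $\Omega_{E_y}$ whose contractions with all $\partial_i$ vanish. Thus $E_y,M_y^0,M_y$ depend only on the class of $y$.

Direct calculation gives $\partial_i\omega_y(a)=(\partial_iy)\,\omega_y(a')$. Hence for each $m\in M_y^0$ there is $m'\in M_y^0$ with

$$\partial_im=(\partial_iy)\,m'\qquad(1\le i\le d). \tag{12}$$

Call a finite-dimensional complex subspace of $\Omega_K$ *nilpotent* if it has a basis $\theta_1,\dots,\theta_n$, independent over $K$, such that each $\delta\theta_k$ is a complex linear combination of the forms $\theta_i\wedge\theta_l$ with $i<l<k$.

The forms $\delta b/b-\delta a$ in the next lemma come from Ax [14]. Its finiteness step adapts Abel's elimination method for functional equations [15], and its nilpotence step parallels an argument for subdirect products of groups [16].

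**Lemma 2.** *After enlarging the differential field $K$, there are complex spaces $V_y=H_y\oplus C_y\subset M_y^0$, depending only on the class of $y$, with the following properties. Put $H=\sum H_y$ and $V=\sum V_y$.*

*(a) $M_y^0=E_y\otimes_{\mathbb C} V_y$. Also $V=H\oplus\bigoplus C_y$, with one summand $C_y$ per class, and $K\otimes_{\mathbb C} V\to\Omega_K$ is injective.*

*(b) $H_y$ contains $\delta b/b-\delta a$ whenever $a,b\in E_y$, $b\neq0$ and $b'=a'b$.*

*(c) Every finite subset of $H_y$ lies in a nilpotent subspace of $H_y$. The same holds for $H$.*

**Proof:** Keep one element of each class. For $y\ne\tilde y$ choose $D=D_{y\tilde y}\in\sum K\partial_i$ with $Dy=1$ and $D\tilde y=0$. It acts on $E_y$ by $a\mapsto a'$ and kills $E_{\tilde y}$. Elements of $E_y$ independent over $\mathbb C$ have nonzero Wronskian, so they remain independent over $E_{\tilde y}$. The two fields are therefore algebraically independent, and

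$$M_y\cap M_{\tilde y}=0. \tag{13}$$

Consider the module of relations
$$R=\Big\{(m_y)\in\bigoplus M_y:\ \sum m_y=0\Big\}.$$
We show that each relation generates a submodule of finite dimension over $K$. Fix $y$. By (12), $D_{y\tilde y}$ kills $M^0_{\tilde y}$, so every element of $M_{\tilde y}$ is killed by a monic operator in $K[D_{y\tilde y}]$. Applying such operators successively removes all components except that of $y$. Their product thus kills $m_y$, and its principal symbol equals $1$ at $\nabla y$.

Similarly, $m_y$ is killed by a monic operator in each of $d-1$ independent elements of $\sum K\partial_i$ that annihilate $y$. The symbols of these $d$ operators generate an ideal of finite codimension in the polynomial ring over $K$. Hence $K[\partial]m_y$ is finite-dimensional, as required.

A finite-dimensional $K[\partial]$-module acquires a horizontal basis over a finitely generated extension with the same constants, namely its Picard–Vessiot extension [17, Appendix D]. Since $R$ has countable dimension, one countably generated extension does this for all of $R$. Repeat with the relations over the new field, and take the union of the resulting sequence of fields. Every relation over the union occurs at a finite stage. We may thus assume that $R$ is spanned over $K$ by its complex subspace $R^h$ of horizontal relations.

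Let $G_y$ be the projection of $R^h$ to $M_y$. Let $H_y$ be the complex span of $G_y$ and the forms in (b), which are closed, horizontal, and lie in $M_y^0$. If a horizontal element of $M_y$ is expanded in a basis of $M_y^0$, then (12) shows that its coefficients lie in $E_y$. So $H_y\subset M_y^0$.

Complete a basis of $H_y$ to an $E_y$-basis of $M_y^0$, and let $C_y$ be the complex span of the added vectors. The $y$-component of every relation lies in $KH_y$, and $H$ consists of horizontal forms. This gives (a), and (b) holds by construction.

To prove (c), let $\boldsymbol\theta=(\theta_y)\in R^h$. Cartan's formula shows that $\delta\theta_y\in\Lambda^2\Omega_{E_y}$ has zero contraction with every $\partial_i$, so $\delta\theta_y\in\Lambda^2M_y$. Contracting $\sum\delta\theta_y=0$ with any $K$-linear functional therefore gives a relation. Thus all contractions of $\delta\theta_y$ lie in $KG_y$, which means $\delta\theta_y\in\Lambda^2(KG_y)$. As $\delta\theta_y$ is horizontal, it lies in $\Lambda^2_{\mathbb C}G_y$.

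Consequently each $\eta\in H^*$ acts on $R^h$ by $\eta\cdot\boldsymbol\theta=(\iota_\eta\delta\theta_y)_y$. Let $R_n$ be the span of the horizontal relations with at most $n$ nonzero components. Then $R_1=0$ and $R_{|\mathcal Y|}=R^h$.

Suppose that $\boldsymbol\theta$ has $n\ge2$ nonzero components, among them those of $y$ and $\tilde y$. By (13), we can write $\eta=\eta_1+\eta_2$ with $\eta_1$ vanishing on $H_y$ and $\eta_2$ vanishing on $H_{\tilde y}$. Each $\eta_i\cdot\boldsymbol\theta$ has fewer than $n$ nonzero components. Hence $\eta\cdot R_n\subset R_{n-1}$.

The projections $G_{y,n}$ of $R_n$ therefore satisfy $\delta G_{y,n}\subset\Lambda^2_{\mathbb C}G_{y,n-1}$. Starting from a finite set and repeatedly adding the finitely many forms that occur in exterior derivatives, we reach a nilpotent space. This proves (c) for $H_y$. Concatenating bases and discarding redundant vectors proves it for $H$. ∎

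The next lemma extends the rule $\delta b/b-\delta a\mapsto a$ to all nilpotent spaces. The construction is in the spirit of the Hodge theory of iterated integrals [18]. We use three classical facts.

- **Hironaka [19].** A smooth affine complex variety $X$ has a smooth projective compactification $Y$ whose boundary is a simple normal crossing divisor. Any two are dominated by a third. Given $X\to X'$ and a compactification $Y'$ of $X'$, one can choose $Y$ so that the map extends to $Y\to Y'$.
- **Deligne [20, II.5].** An algebraic flat connection on $X$ that is an iterated extension of trivial connections has a unique extension to a vector bundle on $Y$ with logarithmic poles and nilpotent residues. This extension is an exact functor, and it commutes with pullback along the maps just described.
- **Hodge theory [21].** Let $\overline\Omega^n$ be the space of conjugates of global holomorphic $n$-forms on $Y$. Its elements are closed, and it maps isomorphically onto $H^{0,n}_{\bar\partial}(Y)$.

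**Lemma 3.** *To each smooth irreducible affine complex variety $X$, point $P\in X$, and nilpotent space $H$ of regular 1-forms on $X$, one can assign a linear map $\Theta:H\to\widehat{\mathcal O}_{X,P}$ into the completed local ring, so that:*

*(a) If $\pi:(X,P)\to(X',P')$ is dominant and $\pi^*H'\subset H$, then $\Theta\pi^*=\pi^*\Theta'$ on $H'$.*

*(b) If $\theta=\delta b/b-\delta a\in H$ with $a,b,1/b$ regular, then $\Theta\theta=a-a(P)$.*

**Proof:** First let $\mathcal U$ be a holomorphic bundle on $Y$ that is an iterated extension of trivial line bundles. Define spaces of smooth sections by
$$\Sigma_0=0,\qquad \Sigma_{n+1}=\{s:\bar\partial s\in\overline\Omega^1\otimes\Sigma_n\},$$
and call the elements of $\bigcup\Sigma_n$ *special*. Holomorphic bundle maps and pullbacks preserve special sections. We claim that every vector in the fiber at $P$ is the value of exactly one special section.

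Choose a smooth frame adapted to the extension, so that $\bar\partial s_i=\sum_{l<i}\nu_{il}s_l$. Then
$$\bar\partial\nu_{il}=\sum_{l<k<i}\nu_{ik}\wedge\nu_{kl}.$$
We arrange that $\nu_{il}\in\overline\Omega^1$, taking $i$ in increasing order and, for fixed $i$, taking $l$ in decreasing order. At each step the right side lies in $\overline\Omega^2$ and is $\bar\partial$-exact, hence zero. So $\nu_{il}-\bar\partial\varphi\in\overline\Omega^1$ for some function $\varphi$. Replacing $s_i$ by $s_i-\varphi s_l$ corrects $\nu_{il}$ without changing the entries already treated. The resulting $s_i$ are special.

Conversely, suppose $\Sigma_n$ lies in their complex span, and let $\sum c_is_i\in\Sigma_{n+1}$. Then $\bar\partial c_l+\sum_{i>l}c_i\nu_{il}\in\overline\Omega^1$. By descending induction on $l$, we get $\bar\partial c_l=0$, so $c_l$ is constant. The special sections are thus exactly the constant combinations of the frame, which proves the claim.

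Now take a basis of $H$ as in the definition of nilpotence, and write $\delta\theta_k=-\sum_{i<l}c_{il}^k\theta_i\wedge\theta_l$. Since $\delta^2=0$, the rule $[e_i,e_l]=\sum_kc_{il}^ke_k$ on the dual basis makes $H^*$ a nilpotent Lie algebra. Let $G$ be the corresponding unipotent algebraic group. The form $\vartheta=\sum\theta_k\otimes e_k$ satisfies $\delta\vartheta+\frac12[\vartheta,\vartheta]=0$.

For $\theta\in H$, the polynomial $\theta\circ\log$ on $G$ lies in a finite-dimensional subspace $U\subset\mathbb C[G]$ invariant under right translations. The connection $\delta+\vartheta$ on $\mathcal O_X\otimes U$ is flat and is an iterated extension of trivial connections. By exactness, its Deligne extension is a bundle of the kind just considered.

Let $s$ be the special section with $s(P)=\theta\circ\log$. Evaluating at the identity of $G$ gives a smooth function $Q\mapsto s(Q)(1_G)$ on $X$. Define $\Theta\theta$ to be its Taylor series at $P$ with the antiholomorphic variables set to zero.

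Uniqueness of special sections shows that $\Theta\theta$ is independent of $U$ and $Y$ and is linear in $\theta$. In (a), the inclusion $\pi^*H'\subset H$ gives a surjection $G\to G'$ that sends $\vartheta$ to $\pi^*\vartheta'$ and commutes with $\log$. We may therefore take $U\subset\mathbb C[G']$ and pull back the special section from $Y'$. This proves (a).

For (b), if $\theta=0$, then $\delta a$ has only logarithmic poles, so $a$ is constant. Otherwise (a) reduces us to $H=\mathbb C\theta$, $G=\mathbb C$ and $U=\operatorname{span}\{1,t\}$. The connection kills $1$ and sends $s=t+a-a(P)$ to $(\delta b/b)\cdot1$. The frame $(1,s)$ thus defines the Deligne extension. So $s$ is holomorphic on $Y$, hence special, and evaluation at $t=0$ gives $a-a(P)$. ∎

**Proof of Theorem 1:** Fix parameters satisfying Lemma 1. We prove the bounds more generally for *formal* nets. In these, the weights are complex, the $p_u,p_o$ are linear, $g_v\in t\,\mathbb C[[t]]$, and $F=f-f(0)$ in $\mathbb C[[x]]$. Taylor expansion at $0$, with all constant terms subtracted, turns a smooth representation into a formal one. Neurons with $y_u=0$ contribute nothing and are deleted.

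*Step 1: construction of an operator.* Let $\mathcal Y$ consist of all $y_u$ and all hidden $z_i^\ell$. Start with the differential subfield of $\operatorname{Frac}\mathbb C[[x]]$ generated by the following finite list:

- the coordinates and the elements of $\mathcal Y$;
- the series $g_u(y_u)$;
- the functions of the $z_i^\ell$ that occur in (9), (10) and Step 3 below;
- the inverses of the minors of $Z$ supplied by Lemma 1, which are nonzero analytic functions of $x$.

Enlarge this field by Lemma 2. All forms in $KV$ have zero contraction with the $\partial_i$. We may therefore choose a $K$-linear projection $\Omega_K\to K\otimes V$ that kills every $\delta x_i$. Composing it with $\delta$ gives a derivation $\Delta:K\to K\otimes V$ such that

$$\Delta x_i=0,\qquad \Delta a=a'\Delta y+\omega_y(a)\quad(a\in E_y). \tag{14}$$

Choose countably generated complex algebras $A_y\subset E_y$, one per class, and $A\subset K$ containing them, with these properties:

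- $A$ contains the list above, and $A_y$ contains the members that lie in $E_y$;
- $A_y$ is stable under $a\mapsto a'$, with $\omega_y(A_y)\subset A_y\otimes V_y$ and $H_y\subset A_y\,\delta A_y$;
- $A$ is stable under the $\partial_i$, and $\Delta A\subset A\otimes V$;
- every finite subset of each algebra lies in a smooth finitely generated subalgebra of it.

Such algebras exist. The spaces $H_y$ have countable dimension, so the inclusions can be met by adjoining countably many coefficients. A finitely generated domain becomes smooth after inverting one element. Repeating these operations countably often, first for each $A_y$ and then for $A$, gives all four properties.

Let $\mathfrak m$ be a maximal ideal of $A$. Its residue field has countable dimension over $\mathbb C$ and hence equals $\mathbb C$. Write $P:A\to\mathbb C$ for the quotient map. From now on, $j$ denotes the algebra homomorphism

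$$j:A\to\mathcal J,\qquad j[a]=\sum_{|\nu|\le r}P(\partial^\nu a)\,\xi^\nu/\nu!\,.$$

The chosen minors are units of $A$, so the rank bounds of Lemma 1 hold for $Z$ formed with this $j$. By the chain rule,

$$j[a]=\sum_{n\le r}P(a^{(n)})\,\frac{(j[y]-P(y))^n}{n!}\ \in\ \mathcal J_y:=\mathbb C\big[j[y]\big]\qquad(a\in A_y). \tag{15}$$

Apply Lemma 3 to nilpotent subspaces of $H$ and to the spectra of smooth finitely generated subalgebras of $A$ on which they are regular, with base point $P$. By Lemma 2(c) and Lemma 3(a), the resulting maps fit together into one linear map
$$\Theta:H\to A/\mathfrak m^{r+2}.$$
For $\theta\in H_y$, both the subspace and the subalgebra can be chosen within $H_y$ and $A_y$. Thus $\Theta\theta$ has a representative in $A_y$. Extend $\Theta$ to $V$ by zero on each $C_y$, using Lemma 2(a).

Put $\mathcal D=(j\otimes\mathrm{id})\Delta$. Both $\mathcal D$ and $j\partial_1$ vanish on $\mathfrak m^{r+2}$, so we obtain linear maps

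$$T=\mathcal D\Theta:V\to\mathcal J\otimes V,\qquad \Lambda=j\partial_1\Theta:V\to\mathcal J.$$

By (14) and (15),

$$T(V_y)\subset\mathcal J_y\otimes V_y+\mathcal J_y\,\mathcal Dy. \tag{16}$$

If $a,b,1/b\in A_y$ and $b'=a'b$, then Lemma 3(b) gives

$$T(\delta b/b-\delta a)=\mathcal Da,\qquad \Lambda(\delta b/b-\delta a)=j[\partial_1a]. \tag{17}$$

*Step 2: an upper bound from the net (4).* Let $T$ be any linear map satisfying (16). Define
$$Z_1=\mathcal Df,\qquad Z_{n+1}=(\mathrm{id}\otimes T)Z_n,$$
so that $Z_n\in\mathcal J^{\otimes n}\otimes V$. This iteration resembles the iterated coproduct of a polylogarithm [22]. We claim that for every nonempty set $I$ of positions,

$$\operatorname{rank}_I\big((\mathrm{id}\otimes\Lambda)Z_n\big)\le q^{|I|}\,\Gamma_{2|I|}. \tag{18}$$

Abbreviate $V_{y_u},\mathcal J_{y_u}$ to $V_u,\mathcal J_u$. Applying (14) recursively to (4) gives

$$\mathcal Dy_u=\sum_{v\prec u}\gamma_{uv}\,(j\otimes\mathrm{id})\,\omega_{y_v}\big(g_v(y_v)\big)\ \in\ \sum_{v\prec u}\gamma_{uv}\mathcal J_v\otimes V_v.$$

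Here $\gamma_{uv}\in\mathcal J$ is the jet of the usual back-propagation factor from the output of $v$ to $y_u$. The same formula holds for $\mathcal Df$, with factors $\gamma_{ov}$. Setting $\gamma_{uu}=1$, we obtain from (16)

$$T(V_u)\subset\sum_{v\preceq u}\mathcal J_{uv}\otimes V_v,\qquad \mathcal J_{uv}:=\gamma_{uv}\,\mathbb C\big[j[y_u],j[y_v]\big].$$

The last algebra is spanned by the monomials of degree at most $r$ in two elements of $(\xi)$. Hence $\dim\mathcal J_{uv}\le q$. The spaces $\mathcal J_{ov}=\gamma_{ov}\mathcal J_v$ and $\Lambda(V_v)\subset j[\partial_1y_v]\mathcal J_v$ also have dimension at most $q$. By iteration,

$$(\mathrm{id}\otimes\Lambda)Z_n\in\sum_{u_1\succeq\dots\succeq u_n}\mathcal J_{ou_1}\otimes\mathcal J_{u_1u_2}\otimes\dots\otimes\mathcal J_{u_{n-1}u_n}\otimes\Lambda(V_{u_n}).$$

Each factor is determined by two consecutive neurons of the chain, where we repeat the neuron at either end. The factors with positions in $I$ are therefore determined by a chain of length $2|I|$. All columns of the flattened tensor lie in a sum of at most $\Gamma_{2|I|}$ spaces, each of dimension at most $q^{|I|}$. This proves (18).

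*Step 3: the same tensor computed from the target.* Let $z=z_i^\ell$. For the first four cases below we find a form $\chi=\chi_i^\ell\in V$ such that

$$\omega_z(\phi(z))=\beta(z)\chi,\qquad T\chi=j[\alpha(z)]\,\mathcal Dz,\qquad \Lambda\chi=j[\alpha(z)\partial_1z]. \tag{19}$$

For the logistic and tanh functions, take $\chi=\delta b/b-\delta z$ with $b=e^z$. Since $\phi(z)$ is rational in $b$, (19) follows from (17).

For the Gaussian, take $\chi=\delta b/b-\delta(-z^2)$ with $b=\phi(z)$.

For the arctan function, take $\chi=\omega_z(\phi(z))$. With $b=(1+\mathrm iz)/(1-\mathrm iz)$ and $a=2\pi\mathrm i\,\phi(z)$, we have $\delta b/b-\delta a=-2\pi\mathrm i\,\chi$. Thus (14) and (17) give
$$T\chi=-1\otimes\chi-j[\phi'(z)]\,\mathcal Dz,\qquad \Lambda\chi=-j[\phi'(z)\partial_1z].$$
In this case replace $T$ by $\theta\mapsto-T\theta-1\otimes\theta$, and $\Lambda$ by $-\Lambda$. Then (19) holds, and (16) and (18) remain valid.

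Give $\chi_i^\ell$ level $\ell$. By (14) and (19), $\mathcal Dz_i^1=0$ and

$$\mathcal Dz^{\ell+1}_{i'}=\sum_iW^{\ell+1}_{i'i}\,j[\beta_i^\ell]\otimes\chi_i^\ell+\text{terms with forms of lower level}.$$

So $T$ lowers the level and kills the forms of level $1$. In $Z_L$, the only surviving terms are those that pass through the levels $L,L-1,\dots,1$ in succession. Hence $(\mathrm{id}\otimes\Lambda)Z_L$ is the tensor (9).

For the Gompertz function, use two forms for each neuron:
$$\chi=\frac{\delta\phi(z)}{\phi(z)}-\delta\psi(z),\qquad \tilde\chi=\frac{\delta\psi(z)}{\psi(z)}+\mu\,\delta z.$$
Give them levels $2\ell$ and $2\ell-1$. Then $\omega_z(\phi(z))=\phi(z)(\chi+\psi(z)\tilde\chi)$, and (17) gives
$$T\chi=j[\psi(z)]\otimes\tilde\chi+j[\psi'(z)]\,\mathcal Dz,\qquad T\tilde\chi=-\mu\,\mathcal Dz,\qquad\Lambda\tilde\chi=-\mu\,j[\partial_1z].$$
Again $T$ lowers the level and kills level $1$. Since $\psi'=-\mu\psi$, the tensor $(\mathrm{id}\otimes\Lambda)Z_{2L}$ equals (10).

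In all cases, Lemma 1 and (18) yield $w^{|I|}\le q^{|I|}\Gamma_{2|I|}$. Taking $|I|=L/2$, and also $|I|=L$ for the Gompertz function, gives the theorem. ∎

**Proof of Theorem 2:** By (5), $\Gamma_L\le S\,2^{h+L}\le S^2\,2^L$. With (6), this gives the first bound in (7). The second is immediate if $S>w^{L/2}$. Otherwise $h\le\frac L2\log_2w$, and since $w\ge4$,
$$\binom{h+L-1}{L}\le\big(e(1+h/L)\big)^L\le(e\log_2w)^L.$$
Now (5) and (6) give the second bound. For the Gompertz function, repeat the calculation with $2L$ in place of $L$. ∎

**Proof of Theorem 3:** As $\Gamma_1\le\Gamma_L$, only finitely many graphs violate (6). Fix one of them. Regard its weights and the Taylor coefficients of its formal activation functions as unknowns. For $|\nu|\ge1$, the coefficient of $x^\nu$ in $F-f$ is a polynomial $e_\nu$ in these unknowns.

By the formal version of Theorem 1, the $e_\nu$ have no common complex zero. A proper ideal of a complex polynomial ring in countably many variables has such a zero, by the residue field argument in Step 1. Hence there is a finite identity
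$$1=\sum_{1\le|\nu|\le n}Q_\nu e_\nu$$
with polynomials $Q_\nu$. Choose $k$ larger than $n$ and than the orders of all Taylor coefficients in this identity.

Substitute the data of a net as in the theorem. The identity and the chain rule give constants $C,s$, independent of $B$, with
$$\max_{1\le|\nu|\le n}|e_\nu|\ge C^{-1}B^{-s},\qquad \|F-f\|_{C^{n+1}(\mathbb I^d)}\le CB^s.$$

On $[-\eta,\eta]^d$ with $\eta\le1$, the Taylor polynomial of $F-f$ of degree $n$ has $L^2$ norm at least $c_1\eta^{n+d/2}B^{-s}$, by scaling and equivalence of norms on polynomials. The remainder has norm at most $c_2\eta^{n+1+d/2}B^s$. Taking $\eta$ to be a small constant multiple of $B^{-2s}$ bounds $\|F-f\|_{L^2(\mathbb I^d)}$ below by a constant times a negative power of $B$.

Finally, pointwise,
$$|F-f|\ \ge\ |\pi_MF-f|\ \ge\ \min\{|F-f|,\ M-\|f\|_\infty\}\ \ge\ c_3B^{-s}|F-f|.$$
Squaring and integrating gives (8). ∎

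## 6. CONCLUSION

For each of the five activation functions listed in [1], the reuse of neurons in a DFCN saves an exponential factor over tree structures, and no choice of smooth activation functions in the tree recovers it. The obstruction is the number of chains in the architecture.

Several questions remain open. Except for the Gompertz function, our exponent for $d=w$ is half of the one attained by copying. The argument gives nothing for two inputs, and no exponential bound for very deep irregular trees, which fall outside the definition in [1]. Effective constants in Theorem 3 would show at what accuracy the separation begins.
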